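\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\title{A Short Proof of the Failure of the Raikov Theorem\\ for Free Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\D}{\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\smallskip\noindent {\bf Proof }}{\ \ \ $\square$\par\medskip}
\begin{document}
\maketitle

\begin{abstract}
Benaych-Georges proved that the $R$-transform of a free Poisson law with mean $\lambda<1$ remains an $R$-transform under uniformly small perturbations which are analytic outside a suitable disk and real on the real axis. We give a short, self-contained proof, which consists of one inequality on a half circle and one count of zeros in a half disk.
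\end{abstract}

Much of the theory of sums of independent random variables survives when the classical convolution is replaced by the free convolution $\boxplus$ (see \cite{VDN}). Infinitely divisible laws and their domains of attraction correspond in the two theories (see \cite{BP}), with the semi-circle law in the role of the Gaussian law and the Marchenko-Pastur law, or free Poisson law, in the role of the Poisson law. The correspondence does not extend to the factors of these laws. By the theorems of Cram\'er and Raikov, Gaussian laws have only Gaussian factors and Poisson laws have only translated Poisson factors. Bercovici and Voiculescu \cite{BV} disproved the free version of the first statement, and Benaych-Georges \cite{BG} that of the second.

Both counterexamples come from a stability theorem: a small perturbation $R$ of the relevant $R$-transform is again an $R$-transform. The proof in \cite{BG}, modelled on \cite{BV}, determines the domain that $1/z+R(z)$ maps conformally onto the upper half plane. It checks that seven local properties persist under perturbation, locates two critical points, joins them by a curve on which the function is real (for this step it refers to \cite{BV}), and computes the limit of a contour integral in three parts. Later criteria cover polynomial $R$, through the shape of the analogous domain \cite[Theorem 2.2]{CG11}, and rational $R$, through critical values \cite[Theorem 2.3]{Ml}.

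In this note we prove the theorem of \cite{BG} in full without determining that domain. In a suitable coordinate we take a fixed half disk which is slightly too large. On its boundary the function takes no value in the upper half plane, so inside it takes all such values equally often, and a look at the pole shows that it takes each of them once. No critical point or level curve has to be studied, and no result of \cite{BG} or \cite{BV} is used.

The ingredients have precedents. Maassen \cite{Ma} and Chistyakov and G\"otze \cite[Lemma 4.1]{CG05} count preimages by the argument principle in order to invert $z+g(z)$ for functions $g$ which map the whole upper half plane to the lower one. Maejima and Sakuma \cite[Lemma 5.1]{MS} use the sign of the imaginary part of $z+1/z$ on the circle $|z|=2$ to bound the Cauchy transform of a measure already known to exist; here a barrier of this kind produces the measure. Our change of coordinate is the familiar one relating the free Poisson and semi-circle laws, and amounts to a Boolean convolution with a point mass (see \cite{SW}).

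We first fix the notation. The open upper and lower half planes are $\C^+$ and $\C^-$, and $\Re$, $\Im$ stand for real and imaginary parts. A compactly supported probability measure $\mu$ on $\R$ has the Cauchy transform
\[G_\mu(w)=\int\frac{\D\mu(t)}{w-t}.\]
Its $R$-transform is the germ $R_\mu$ of analytic function at zero characterized by
\[\frac{1}{G_\mu(w)}+R_\mu(G_\mu(w))=w\qquad(w\in\C^+,\ |w|\textrm{ large}).\]
This germ determines $\mu$, and $R_{\mu\boxplus\nu}=R_\mu+R_\nu$ (see \cite{V,VDN}). The free Poisson law $\mu_\lambda$ with mean $\lambda>0$ has $R$-transform $\lambda/(1-z)$.

\begin{theorem}[Benaych-Georges]
Let $0<\lambda<1$ and $0<r<\frac{\sqrt\lambda}{1-\lambda}$. Suppose that the functions $f_n$, $n\in\mathbb{N}$, are analytic on $\{z\;;\;|z-\frac1{1-\lambda}|>r\}$, satisfy $f_n(\overline z)=\overline{f_n(z)}$, and tend to $0$ uniformly on this set. Then for every sufficiently large $n$ there is a compactly supported probability measure on $\R$ with $R$-transform $\frac{\lambda}{1-z}+f_n(z)$.
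\end{theorem}

The statement in \cite{BG} also assumes that $f_n(z)$ and $zf_n'(z)$ tend to $0$ at infinity, which we shall not need. The failure of the Raikov theorem follows as in that paper.

\begin{corollary}
For every $\lambda>0$, the law $\mu_\lambda$ is the free convolution of two compactly supported probability measures, neither of which is a translate of a free Poisson law.
\end{corollary}

\begin{proof}
Take $0<a<\min\{1,\lambda/2\}$ and $f(z)=(z-\frac1{1-a})^{-2}$. For large $n$, the theorem, with $a$ in place of $\lambda$, provides measures $\nu_\pm$ with $R$-transforms $\frac a{1-z}\pm\frac1nf(z)$. The free convolution of $\nu_+$ and $\nu_-\boxplus\mu_{\lambda-2a}$ is $\mu_\lambda$. The $R$-transforms of these two measures are rational functions with a double pole, whereas that of a translated free Poisson law has only a simple pole.
\end{proof}

To obtain the measure in the theorem we use a special case of Nevanlinna's classical representation theorem (see \cite{A}), a version of which is quoted in \cite{BG}. We include the standard argument for completeness.

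\begin{lemma}
Let $G:\C^+\to\C^-$ be analytic. Suppose that $G(w)=\sum_{k\geq0}a_kw^{-k-1}$ for $w\in\C^+$, $|w|>M$, where the $a_k$ are real and $a_0=1$. Then $G$ is the Cauchy transform of a compactly supported probability measure on $\R$.
\end{lemma}

\begin{proof}
Fix $T>M$ and let $C$ be the upper half circle from $T$ to $-T$. For $\varepsilon>0$, the measure $\sigma_\varepsilon=-\frac1\pi\Im G(x+\I\varepsilon)\,\D x$ on $[-T,T]$ is positive. By Cauchy's theorem,
\[\int x^k\,\D\sigma_\varepsilon=\frac1\pi\,\Im\int_Cw^kG(w+\I\varepsilon)\,\D w
\;\underset{\varepsilon\to0}{\longrightarrow}\;
\frac1\pi\sum_{j\geq0}a_j\,\Im\int_Cw^{k-j-1}\,\D w=a_k,\]
since the last integral is $\I\pi$ for $j=k$ and is real otherwise. A weak limit point $\mu$ of $\sigma_\varepsilon$ is therefore a probability measure on $[-T,T]$ with moments $a_k$. So $G_\mu=G$ for large $|w|$, hence on all of $\C^+$.
\end{proof}

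We now prove the theorem.

\begin{proof}
Put $K_n(z)=\frac1z+\frac\lambda{1-z}+f_n(z)$ and $U=\{z\;;\;|z-\frac1{1-\lambda}|>r\}\cup\{\infty\}$, an open subset of the Riemann sphere. For large $n$ the function $f_n$ is bounded, so it extends analytically to $U$.

\medskip\noindent
(1) \emph{Change of coordinate.} Let $\varphi(\zeta)=\zeta/(1+\zeta)$. Then
\[K_n(\varphi(\zeta))=\frac1\zeta+h_n(\zeta),\qquad\textrm{where}\quad h_n(\zeta)=1+\lambda+\lambda\zeta+f_n(\varphi(\zeta)).\]
From $|1+\lambda\zeta|^2-\lambda|1+\zeta|^2=(1-\lambda)(1-\lambda|\zeta|^2)$ we get, for $|\zeta|\leq1/\sqrt\lambda$,
\[\left|\varphi(\zeta)-\frac1{1-\lambda}\right|=\frac{|1+\lambda\zeta|}{(1-\lambda)|1+\zeta|}\geq\frac{\sqrt\lambda}{1-\lambda}>r\]
(with $\varphi(-1)=\infty$). Being open, $\varphi^{-1}(U)$ thus contains a closed disk $\Delta=\{\zeta\;;\;|\zeta|\leq s\}$ with $s>1/\sqrt\lambda$. By Cauchy's estimates, $h_n'$ tends to $\lambda>s^{-2}$ uniformly on $\Delta$. So for every large $n$, the function $h=h_n$ satisfies:
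\begin{equation}\tag{$*$}
h\textrm{ is analytic near }\Delta,\textrm{ real on }[-s,s],\textrm{ and }\Re h'\geq s^{-2}\textrm{ on }\Delta.
\end{equation}
Fix such an $n$. Write $H(\zeta)=1/\zeta+h(\zeta)$ and $D=\{\zeta\in\C^-\;;\;|\zeta|<s\}$.

\medskip\noindent
(2) \emph{$H$ takes no value of $\C^+$ on $\partial D\setminus\{0\}$.} On the diameter, $H$ is real. At a point $x-\I y$ of the half circle, integrating $h'$ vertically from $x$ gives
\[\Im H(x-\I y)=\frac y{s^2}-\int_0^y\Re h'(x-\I t)\,\D t\leq0.\]

\medskip\noindent
(3) \emph{$H$ takes each value $w\in\C^+$ exactly once in $D$.} The solutions of $H(\zeta)=w$ are the zeros of the analytic function $P_w(\zeta)=1+\zeta h(\zeta)-w\zeta$. None of them lies on $\partial D$, by (2) and because $P_w(0)=1$. Their number in $D$, counted with multiplicity, is
\[\frac1{2\pi\I}\int_{\partial D}\frac{P_w'(\zeta)}{P_w(\zeta)}\,\D\zeta.\]
This integer depends continuously on $w\in\C^+$, so it is constant.

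To find it, let $|w|$ be large. Since $h$ is bounded on $\Delta$, every solution in $\Delta$ is then close to $0$. Near $0$, the function $1/H(\zeta)=\zeta+O(\zeta^2)$ is invertible and has real Taylor coefficients. Hence there is exactly one solution in $\Delta$, it is simple, and it is given by a convergent series
\begin{equation}\tag{$**$}
\frac1w+\frac{c_1}{w^2}+\frac{c_2}{w^3}+\cdots,\qquad c_k\in\R.
\end{equation}
For $w=\I y$ with $y>0$ large, this solution lies in $D$. So the constant is $1$.

\medskip\noindent
(4) \emph{Conclusion.} For $w\in\C^+$, let $\Gamma(w)$ be the solution in $D$. As it is simple, $\Gamma:\C^+\to\C^-$ is analytic by the inverse function theorem, and $\Gamma(w)$ is given by $(**)$ for large $|w|$. The map $\varphi(\zeta)=\zeta-\zeta^2+\cdots$ preserves $\C^-$, so the lemma applies to $\varphi\circ\Gamma$ and gives a compactly supported probability measure $\mu$ with $G_\mu=\varphi\circ\Gamma$. Finally $K_n(G_\mu(w))=H(\Gamma(w))=w$, which says that $R_\mu(z)=\frac\lambda{1-z}+f_n(z)$.
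\end{proof}

The same argument covers the semi-circle law and gives explicit constants. Indeed, steps (2) and (3) use nothing but $(*)$, and in step (4) the lemma applies to $\Gamma$ as well as to $\varphi\circ\Gamma$. So whenever $h$ satisfies $(*)$ for some $s>0$, both $h(z)$ and $h(\frac z{1-z})-1$ are $R$-transforms of compactly supported probability measures. For $h(\zeta)=b+a\zeta+\kappa\zeta^2$, with $a>0$ and $b,\kappa$ real, $(*)$ holds with $s=\sqrt{3/a}$ as soon as $|\kappa|\leq(a/3)^{3/2}$. The choice $b=0$ yields the $R$-transforms $az\pm\kappa z^2$, and with them the failure of the Cram\'er theorem found in \cite{BV}; for these functions the bound on $\kappa$ is known to be the exact one \cite[Corollary 2.5]{CG11}. The choice $a=\lambda/2$, $b=1+a$ yields, for every $\lambda>0$, an explicit pair of measures as in the corollary, with $R$-transforms
\[\frac{\lambda/2}{1-z}\pm\left(\frac\lambda6\right)^{3/2}\frac{z^2}{(1-z)^2}.\]

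\end{document}
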